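# THE THRESHOLD FOR PERFECT SIMULATION OF REPULSIVE AUTO-BINOMIAL, AUTO-POISSON AND AUTO-NEGATIVE-BINOMIAL MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider an auto-binomial, auto-Poisson or auto-negative-binomial model on $k$ sites, with a fixed common one-site law and repulsive pair interactions $\theta_{ij}\ge0$. Let $J=\max_i\sum_j\theta_{ij}$. We find an explicit threshold $J_c$. On every graph, a sandwiching algorithm returns an exact sample after an expected $O(\log k)$ moves per site for fixed $J<J_c$, and $O(k^{2/3})$ moves per site for $J=J_c$. Under any larger bound on $J$, no polynomial-time algorithm samples all the models even approximately, unless NP = RP. The algorithm lets the speed of each site depend on its local field in such a way that the quadratic terms cancel from the drift of the gap between the upper and lower processes. We also obtain a linear criterion, with the best constant, for auto-negative-binomial models whose parameters vary from site to site.

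**Keywords:** Auto-models; birth-and-death process; computational threshold; coupling from the past; exact simulation; negative binomial distribution.

**Mathematics Subject Classification:** 60J27, 60K35, 62M30, 68Q17.

## 1 Introduction

Coupling from the past (Propp and Wilson (1996)) was adapted to repulsive systems by Kendall (1998) and Häggström and Nelander (1998), who run an upper and a lower process, each updated in the field of the other. Møller (1999) carried this over to the auto-Poisson and auto-negative-binomial models of Besag (1974), which have no largest state, by observing that one Gibbs sweep brings every state below a vector of independent variables. He proved termination for all repulsive interactions, but gave no bound on the running time. How much interaction can sandwiching tolerate in these models, and could any other method tolerate more?

We answer both questions in terms of the total interaction per site, $J=\max_i\sum_j\theta_{ij}$. For a common one-site law the threshold is as follows, where $w>0$ is determined by $z$.

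| One-site weights | Equation for $w$ | $J_c$ |
|---|---|---|
| $\binom nx z^x$ | $z=(w-1)e^w$ | $w^2/\{n(w-1)\}$ |
| $z^x/x!$ | $w=1$ | $e/z$ |
| $\binom{\alpha+x-1}{x}z^x$ | $z=(1-w)e^w$ | $w^2/\{\alpha(1-w)\}$ |

A sandwiching algorithm runs in nearly linear time for fixed $J<J_c$, and in polynomial time for $J=J_c$ (Theorem 2). Beyond $J_c$ sampling is hard in the worst case (Theorem 3). For negative binomial sites with unequal parameters, the condition $\sum_i\alpha_i\theta_{ij}\le2\log(1/z_j)$ for all $j$ gives a running time polynomial in $k$, $\sum_i\alpha_i$ and $\max_j1/\log(1/z_j)$. The constant 2 cannot be increased unless NP = RP.

The main idea is to change the dynamics. The rates at a site may be multiplied by any positive function of the other sites without altering the target. If this function is affine in the local field, the additional deaths in the upper and lower processes cancel on summing over the sites. Its slope can then be chosen freely to flatten the birth rate. Section 2 develops this idea, and Section 3 finds the optimal slope.

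The closest earlier results concern two-valued spins and Poisson reference measures. For antiferromagnetic two-spin systems with a common edge weight, the computational threshold is given by uniqueness on trees (Weitz (2006); Sly (2010); Li, Lu and Yin (2013); Sly and Sun (2014)). Exact samplers strictly inside that region are given in the recent preprints [21, 22], and approximate samplers on its boundary by Chen et al. (2026).

For repulsive point processes with activity $z$ and $C_\phi=\int(1-e^{-\phi})$, the standard analysis of dominated coupling from the past (Kendall and Møller (2000)) requires $zC_\phi<1$. Swap moves raise this bound to 2 (Huber (2012)). Michelen and Perkins (2023) proved uniqueness for $zC_\phi<e$. In that range Friedrich et al. (2022) sample approximately, and Anand et al. (2023) sample exactly when the potential has finite range in $\mathbf R^d$.

In view of this work, the first two values in the table are the expected ones. What we add in those cases is exact simulation with arbitrary weights and degrees, including the critical point, by an elementary coupling. The auto-negative-binomial model is outside the scope of these results. There the usual contraction argument for the Gibbs sampler falls short of $J_c$ by an unbounded factor (Section 3.3), and I know of no earlier sharp result.

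## 2 Auto-models with field-dependent clocks

The target distribution is

$$\pi(x)\propto\prod_{i=1}^k\nu_i(x_i)\,\exp\Big(-\sum_{i<j}\theta_{ij}x_ix_j\Big),$$

where $k\ge2$, $\theta_{ij}=\theta_{ji}\ge0$ and $\theta_{ii}=0$. In Møller's notation $\theta_{ij}=-\beta_{ij}$. Each $\nu_i$ is a probability distribution with weights as in the table, where $z>0$, $\alpha>0$, and $z<1$ in the negative binomial case.

Dropping the index, all three laws satisfy $\nu(x+1)/\nu(x)=(A+cx)/(x+1)$, with

$$(A,c)=(nz,-z),\qquad(z,0),\qquad(\alpha z,z)$$

respectively. Put $\varepsilon=c/A$. The tilted law $\nu^u(x)\propto\nu(x)e^{-ux}$ has mean and variance

$$\mu(u)=\frac A{e^u-c},\qquad-\mu'(u)=\mu(u)\{1+\varepsilon\mu(u)\}.\tag{1}$$

Under $\pi$, the conditional law of the $i$th coordinate is $\nu_i^u$, where $u$ is the *field* $u_i(x)=\sum_j\theta_{ij}x_j$.

Let $I_i$ be an interval with left endpoint 0 which contains all possible values of $u_i$. A *clock* at site $i$ is a continuous function $v_i:I_i\to(0,\infty)$. Set

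$$g_i=v_i\mu_i,\qquad d_i=v_i(1+\varepsilon_i\mu_i)=v_i+\varepsilon_ig_i .$$

In the field $u$, site $i$ makes the moves

$$\ell\to\ell+1\ \text{ at rate }\ g_i(u)(1+\varepsilon_i\ell),\qquad \ell\to\ell-1\ \text{ at rate }\ d_i(u)\ell.\tag{2}$$

Since $g_i/d_i=A_ie^{-u}$, these rates are in detailed balance with $\nu_i^u$. As $u_i(x)$ does not involve $x_i$, the resulting process is reversible with respect to $\pi$.

We call the clocks *admissible* if there are numbers $s_i\ge0$, and one real number $a$ common to all sites, such that on $I_i$:

(A1) $g_i$ is nonincreasing and $d_i$ is nondecreasing;

(A2) $v_i(u)-au$ is nonincreasing and at least $s_i$.

Admissibility is assumed throughout this section.

### 2.1 Perfect simulation algorithm (general clocks)

Fix $T>0$. A *block* transforms an input state in two stages.

First make one cyclic Gibbs sweep by inversion, using independent uniform variables $R_1,\dots,R_k$, and call the result $X(0)$. Let $D_i(0)$ be the $R_i$-quantile of $\nu_i$. Since $\nu_i^u$ decreases stochastically in $u$, we have $X(0)\le D(0)$ for every input. This is Møller's domination. Set $L(0)=0$ and $U(0)=D(0)$.

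Next run $L,X,U,D$ for time $T$ with the rates (2), using at site $i$ the fields

$$u_i(U),\qquad u_i(X),\qquad u_i(L),\qquad0$$

respectively. To couple the four processes, attach an independent unit-rate Poisson process on $[0,T]\times(0,\infty)$ to each site $i$, level $\ell$ and direction (up or down). At a point $(t,r)$, the corresponding move is made by those processes whose $i$th coordinate is $\ell$ and whose rate for that move exceeds $r$. The output of the block is $X(T)$. The block is *coalescent* if $L(T)=U(T)$, an event whose probability we denote by $p_T$.

The *perfect simulation algorithm* follows the read-once scheme of Wilson (2000). Start at 0, apply independent blocks in succession, and return the state held just before the second coalescent block.

The path of $D$ is needed only in the analysis, and only points at which $L$, $X$ or $U$ moves have to be generated. We count real arithmetic, elementary functions and uniform variables at unit cost. If the total rates of the sites are stored in a binary tree of partial sums, a move at site $i$ costs $O((1+\deg i)\log k)$. Here degrees refer to the graph with edge set $E=\{ij:\theta_{ij}>0\}$. The first stage has expected cost $O(k+|E|+\sum_i\mu_i(0))$.

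### 2.2 Theoretical results (general clocks)

**Proposition 1** *For every input the processes are nonexplosive and satisfy $L\le X\le U\le D$. Once $L$ and $U$ agree, they continue to agree. The expected number of moves at site $i$ by any one process in a block is at most*

$$m_i(T)=\mu_i(0)+2Tg_i(0)\{1+\varepsilon_i^+\mu_i(0)\},\qquad \varepsilon_i^+=\max(\varepsilon_i,0).$$

**Proof:** While the ordering holds, $u_i(U)\ge u_i(X)\ge u_i(L)\ge0$. If two processes share a level at site $i$, then by (A1) the higher process has the larger birth rate and the smaller death rate. If their levels differ, at most one of them moves at a given time, and by one unit. Thus each jump preserves the ordering.

The coordinates of $D$ are stationary linear birth-and-death chains. Hence $D$ is bounded on $[0,T]$, the other processes stay in a finite set, and there is no explosion. If $L=U$, these two processes have the same rates.

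Finally, births at site $i$ occur at rate at most $g_i(0)(1+\varepsilon_i^+D_i(t))$, and deaths outnumber births by at most $D_i(0)$. ∎

The pair $(L,U)$ is a Markov process, with generator $\mathcal G$ say. Let $\Delta=\sum_i(U_i-L_i)$. The next lemma contains the cancellation on which the paper rests.

**Lemma 1** *We have*

$$\mathcal G\Delta\le\sum_i\{g_i(u_i(L))-g_i(u_i(U))\}-\sum_is_i(U_i-L_i).\tag{3}$$

**Proof:** By (2), a site at level $\ell$ in the field $u$ has drift $g_i(u)-\ell v_i(u)$. Write $v_i(u)=au+\zeta_i(u)$. Then $\mathcal G\Delta$ equals the first sum in (3) minus

$$a\sum_i\{U_iu_i(L)-L_iu_i(U)\}+\sum_i\{U_i\zeta_i(u_i(L))-L_i\zeta_i(u_i(U))\}.$$

The coefficient of $a$ is $\sum_{i,j}\theta_{ij}(U_iL_j-L_iU_j)$, which vanishes by symmetry. By (A2), the $i$th term of the other sum is at least $(U_i-L_i)\zeta_i(u_i(L))\ge s_i(U_i-L_i)$. ∎

Below we pass from generator inequalities to supermartingales for functions that are bounded below on bounded time intervals. This is justified by Dynkin's formula, stopped on leaving a finite set, and Fatou's lemma.

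Define

$$K_i(\theta)=\sup\{g_i(u)-g_i(u+\theta):u,u+\theta\in I_i\},\qquad \rho=\min_j\Big\{s_j-\sum_iK_i(\theta_{ij})\Big\}.$$

**Theorem 1** *For every $T>0$ the algorithm terminates almost surely and its output follows $\pi$. On average it uses $2/p_T$ blocks and at most $6m_i(T)/p_T$ moves at site $i$. If $\rho>0$, then*

$$1-p_T\le e^{-\rho T}\sum_i\mu_i(0).\tag{4}$$

**Proof:** We have $p_T\ge P(D(0)=0)>0$. Neither the event of coalescence nor the output on that event depends on the input. The transition kernel of a block is therefore

$$p_T\chi(\cdot)+(1-p_T)P'(x,\cdot),$$

where $\chi$ is the output law given coalescence and $P'$ is the kernel given non-coalescence. Both stages preserve $\pi$, so $\pi=p_T\chi+(1-p_T)\pi P'$. Iterating gives

$$\pi=\sum_{l\ge0}p_T(1-p_T)^l\chi(P')^l,$$

which is the law of the state returned.

The number of blocks is a sum of two geometric variables with mean $1/p_T$. The bound on moves follows because Proposition 1 holds for every input and three processes are simulated.

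The interval from $u_i(L)$ to $u_i(U)$ consists of $U_j-L_j$ steps of length $\theta_{ij}$, for $j=1,\dots,k$. Hence

$$g_i(u_i(L))-g_i(u_i(U))\le\sum_jK_i(\theta_{ij})(U_j-L_j),$$

and Lemma 1 gives $\mathcal G\Delta\le-\rho\Delta$. Thus $e^{\rho t}\Delta(t)$ is a supermartingale. As $E\Delta(0)=\sum_i\mu_i(0)$, Markov's inequality gives (4). ∎

**Corollary 1** *Let site $i$ be negative binomial with shape $\alpha_i$ and $z_i=e^{-b_i}$, and put $b=\min_ib_i$. Suppose that*

$$\sum_i\alpha_i\theta_{ij}\le2b_j\quad\text{for all }j.\tag{5}$$

*Then the clocks $v_i(u)=b_i+u$ are admissible with $\rho\ge b\min(b,1)/4$. Consequently $\pi$ can be simulated exactly in expected time polynomial in $k$, $\sum_i\alpha_i$ and $1/b$.*

**Proof:** Let $B(h)=h/(e^h-1)$, a decreasing convex function on $\mathbf R$. Then $g_i(u)=\alpha_iB(b_i+u)$ and $d_i(u)=B(-b_i-u)$. So the clocks are admissible with $a=1$ and $s_i=b_i$.

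For $0<h\le1$,

$$1+2B'(h)=\frac{\sinh h-h}{\cosh h-1}\ge\frac{h^3/6}{2h^2/3}=\frac h4 .$$

By convexity, $K_i(\theta)\le\frac12\alpha_i\theta\{1-\min(b,1)/4\}$, and (5) gives the bound on $\rho$.

Also $\mu_i(0)\le\alpha_i/b$ and $g_i(0)\{1+\varepsilon_i\mu_i(0)\}\le\alpha_i(1+1/b)$. Apply Theorem 1 with $T=4\log(2+2\sum_i\alpha_i/b)/\{b\min(b,1)\}$, for which $p_T\ge1/2$. ∎

### 2.3 Comments and examples (general clocks)

(i) At a Poisson site take $v_i(u)=1+u$, so that $g_i(u)=z_i(1+u)e^{-u}$. The supremum defining $K_i(\theta)$ is attained at $u=B(\theta)$, and

$$K_i(\theta)=z_i(1-e^{-\theta})e^{-B(\theta)}\le z_i\theta/e .$$

The usual clock $v_i\equiv1$ gives $z_i(1-e^{-\theta})$. Thus the contribution of every bond is reduced, and that of a weak bond by a factor close to $e$.

(ii) The clocks in (i) and in Corollary 1 both have $a=1$, so they can be combined. For a model with sites of both kinds, $\rho>0$ whenever

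$$e^{-1}\sum_{i\text{ Poisson}}z_i\theta_{ij}+\tfrac12\sum_{i\text{ neg. bin.}}\alpha_i\theta_{ij}<s_j\quad\text{for all }j,$$

where $s_j$ is 1 or $b_j$ according to the type of site $j$.

(iii) Put $b_i=\delta\beta_i$ and $\theta_{ij}=\delta^2\beta_{ij}$ in Corollary 1. As $\delta\to0$, the sample multiplied by $\delta$ converges in law to the auto-gamma model of Møller (1999, Section 3). Condition (5) holds for small $\delta$, however large the $\beta_{ij}$ are. So every such auto-gamma model is a limit of models satisfying (5), although our time bound diverges in this limit.

(iv) The pair of rate factors $B(h)$, $B(-h)$ is familiar from the discretisation of drift-diffusion equations by Scharfetter and Gummel (1969).

## 3 The threshold for a common one-site law

From now on $\nu_i=\nu$ for all $i$. The function $(1-u)e^u$ decreases from 1 to $-\infty$ on $(0,\infty)$, and $c<1$. We may therefore define $w>0$ and $J_c$ by

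$$(1-w)e^w=c,\qquad J_c=\frac w{\mu(w)}=\frac{w^2e^w}A .\tag{6}$$

This agrees with the table in Section 1. Note that $1+\varepsilon\mu(w)=1/w$.

### 3.1 Perfect simulation algorithm (optimal clock)

Suppose that $J\le J_c$. If $w\le2$, let $I=[0,\infty)$. If $w>2$, then $\nu$ is binomial and we let $I=[0,nJ_c]$. In both cases $I$ contains all possible fields and has $w$ in its interior. Put

$$a=\frac{2-w}{w^2},\qquad g_0(u)=(1+au)\mu(u),\qquad d_0(u)=(1+au)\{1+\varepsilon\mu(u)\}.$$

Let $u_0=\inf\{u\in I:d_0(u)\ge a\}$. Since $d_0(w)=2/w^2>a$, we have $u_0<w$. We run the algorithm of Section 2.1 with the following clock at every site:

$$v(u)=\begin{cases}g_0(u_0)/\mu(u),&u<u_0,\\ 1+au,&u\ge u_0.\end{cases}\tag{7}$$

The slope $a$ makes $g_0$ fall most steeply at $w$. The modification below $u_0$ keeps the birth rate monotone.

### 3.2 Theoretical results (optimal clock and hardness)

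**Lemma 2** *The clock (7) is admissible with $s_i=1$. There is $\gamma_0\in(0,1/J_c]$, depending only on $\nu$, such that $g=v\mu$ satisfies*

$$-g'(u)\le1/J_c-\gamma_0\min\{1,(u-w)^2\},\qquad u\in I.\tag{8}$$

**Proof:** First, $1+au>0$ on $I$. This is clear for $w\le2$. For $w>2$ we have $nJ_c=w^2/(w-1)$, so $1+anJ_c=1/(w-1)$.

*The slope of $g_0$.* Let $\tau=1+2\varepsilon\mu$ and $\psi=(1+au)\tau-2a$. From (1),

$$\tau'=(1-\tau^2)/2,\qquad g_0'=\mu\,(a-d_0),\qquad g_0''=|\mu'|\,\psi .$$

At any zero of $\psi$ in $I$ we have $a=(1+au)\tau/2$, and therefore

$$\psi'=a\tau+(1+au)(1-\tau^2)/2=(1+au)/2>0 .$$

So $\psi$ has at most one zero. Since $1+aw=2/w$ and $\tau(w)=(2-w)/w$, the point $w$ is a zero. It follows that $-g_0'$ increases strictly up to $w$, decreases strictly afterwards, and has negative second derivative at $w$. Its maximum is $\mu(w)(2/w^2-a)=1/J_c$. This proves (8) with $g_0$ in place of $g$, for all small enough $\gamma_0$.

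*The function $d_0$ is nondecreasing.* If $\varepsilon\ge0$, then

$$d_0'=a+\varepsilon g_0'\ge a-\frac\varepsilon{J_c}=\frac{2-w}{w^2}-\frac{1-w}{w^2}>0 .$$

If $\varepsilon<0$ and $a\ge0$, both factors of $d_0$ are positive and nondecreasing.

In the remaining case $w>2$, we have $d_0'=(1+\varepsilon\mu)(a+g_0/n)$ and $g_0$ is decreasing. It suffices to check the sign at the right endpoint $nJ_c=w+r$, where $r=w/(w-1)\in(1,2)$. There, using $e^r\le(2+r)/(2-r)$,

$$\frac n{g_0}=e^r+w-1\le\frac{3w-2}{w-2}+w-1=-\frac1a ,$$

so $a+g_0/n\ge0$.

*The modification.* For $u\ge u_0$ we now have $g_0'=\mu(a-d_0)\le0$, and all the assertions hold there. If $u_0>0$, then $g_0'(u_0)=0$. On $[0,u_0]$ the function $v(u)=g_0(u_0)(e^u-c)/A$ is then increasing, convex, and tangent to $1+au$ at $u_0$. Hence $v(u)-au$ decreases to 1 on this interval. Moreover $g$ is constant there, so $d=v+\varepsilon g$ increases, and (8) holds because its right side is nonnegative. ∎

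**Theorem 2** *Let $J\le J_c$ and use the clock (7). There is a constant $C$, depending only on $\nu$, such that*

$$1-p_T\le k\min\big\{\mu(0)e^{-(1-J/J_c)T},\ CT^{-3/2}\big\}.\tag{9}$$

*For a suitable $T$, an exact sample is therefore obtained with an expected*

$$O\Big(\min\Big\{\frac{\log k}{1-J/J_c},\ k^{2/3}\Big\}\Big)$$

*moves at each site, where the implied constant depends only on $\nu$. The expected cost is $O((k+|E|)\log^2k)$ for fixed $J<J_c$, and $O((k+|E|)k^{2/3}\log k)$ for $J=J_c$.*

**Proof:** By (8), $K_i(\theta)\le\theta/J_c$, so $\rho\ge1-J/J_c$. The first bound in (9) follows from (4) if $J<J_c$, and from the supermartingale property of $\Delta$ if $J=J_c$. The second bound takes two steps.

*Decay of the mean gap.* Let $\delta_i=u_i(U)-u_i(L)$, so that $\sum_i\delta_i\le J_c\Delta$. At least half of any interval of length $\delta$ lies at distance at least $\delta/4$ from $w$. Integrating (8), with $\gamma_1=\gamma_0/32$, gives

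$$g(u_i(L))-g(u_i(U))\le\delta_i/J_c-\gamma_1\min(\delta_i,\delta_i^3).$$

For $r\in[0,1]$ and $\delta\ge0$ we have $\min(\delta,\delta^3)\ge r^2\delta-r^3$. Since $\gamma_1r^2\le1/J_c$, Lemma 1 yields

$$\mathcal G\Delta\le-\gamma_1r^2(J_c\Delta-kr).\tag{10}$$

Let $y(t)=E\Delta(t)/k$. The case $r=0$ shows that $y$ is nonincreasing, and in general (10) gives

$$y(t+s)\le r/J_c+e^{-\gamma_1J_cr^2s}\,y(t).$$

Taking $r=1$, we see that $y\le2/J_c$ after a time depending only on $\nu$. Once $y\le4r/J_c$, a further time $(\log4)/(\gamma_1J_cr^2)$ brings it to at most $2r/J_c$. Using $r=1/2,1/4,\dots$ in turn, we get $y\le2^{1-l}/J_c$ by time $O(4^l)$. Hence

$$E\Delta(t)\le C'kt^{-1/2}.\tag{11}$$

*Absorption at zero.* The gap changes by $\pm1$, at state-dependent rates $\lambda_\pm$. Since $\mathcal G\Delta\le0$, we have $\lambda_+\le\lambda_-$. At a site where $U_i>L_i$, every death in $U$ reduces the gap, so $\lambda_-\ge d(0)\Delta$. Thus, for $q\in[0,1]$ and $\Delta\ge1$,

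$$\mathcal G(1-q^\Delta)=q^{\Delta-1}(1-q)(q\lambda_+-\lambda_-)\le-d(0)\Delta q^{\Delta-1}(1-q)^2 .$$

The function $q(s)=1-1/(1+d(0)s)$ solves $q'=d(0)(1-q)^2$ with $q(0)=0$. As $\Delta=0$ is absorbing, $1-q(T-t)^{\Delta(t)}$ is a supermartingale on $[0,T]$, with the convention $0^0=1$. Therefore

$$P(\Delta(T)>0)\le E\big\{1-q(T/2)^{\Delta(T/2)}\big\}\le\frac{E\Delta(T/2)}{1+d(0)T/2}.$$

Together with (11) this proves (9). For the remaining claims, take the smallest $T\ge1$ for which the right side of (9) is at most $1/2$, and apply Theorem 1. ∎

For the converse we reduce from the maximum cut problem. The use of bipartite gadgets with two phases for such reductions follows Sly (2010) and Sly and Sun (2014). Since our bonds may be weak, complete bipartite gadgets of constant size will do.

**Theorem 3** *Fix $\nu$ and $J'>J_c$. Unless NP = RP, no randomised polynomial-time algorithm samples within total variation distance $1/4$ from every model with one-site law $\nu$ and $J\le J'$. This remains true if the nonzero $\theta_{ij}$ are restricted to two rational values and the degrees are bounded, where the values and the bound depend only on $\nu$ and $J'$.*

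**Proof:** *Two phases.* Let $\Lambda$ be the Cramér rate function of $\nu$, on the convex hull $S$ of its support. It is continuous and nonnegative, and it grows at least linearly if $S$ is unbounded. In the interior $\Lambda'(\mu(u))=-u$. Its slope is $-\infty$ at 0, and $+\infty$ at $n$ in the binomial case. Fix a rational $\kappa\in(J_c,J')$ and put

$$\varphi(p,q)=\Lambda(p)+\Lambda(q)+\kappa pq,\qquad(p,q)\in S^2 .$$

The minimum $\varphi_0$ is attained, and only at interior points. These satisfy $p=f(q)$ and $q=f(p)$, where $f(y)=\mu(\kappa y)$.

By (1), $f$ is a fractional linear function of $e^{\kappa y}$, so its Schwarzian derivative is $-\kappa^2/2$. The increasing map $F=f\circ f$ then also has negative Schwarzian derivative, which means that $(F')^{-1/2}$ is strictly convex. Hence $F'=1$ has at most two solutions, and $F$ has at most three fixed points.

One of them is the unique fixed point $y_0$ of $f$. For $u=\kappa y_0$ we have $u/\mu(u)=\kappa>J_c$. So $u>w$, and by (6),

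$$\kappa|\mu'(u)|=\frac{ue^u}{e^u-c}>1 .$$

The Hessian of $\varphi$ at $(y_0,y_0)$ has diagonal entries $1/|\mu'(u)|$ and off-diagonal entries $\kappa$, so it is indefinite. It follows that $\varphi$ has exactly two minimisers, $(p,q)$ and $(q,p)$, with $p\ne q$. Write $Q=p^2+q^2$ and $\Gamma=(p-q)^2$.

*The construction.* We use the following result of Berman and Karpinski (1999). There is $\xi>0$ such that, given an integer $t$ and a graph $H$ with $M$ edges and maximum degree at most 3, it is NP-hard to distinguish $\operatorname{maxcut}(H)\ge t$ from $\operatorname{maxcut}(H)<t-2\xi M$. After deleting isolated vertices, $H$ has $m\le2M$ vertices.

Give each vertex $h$ two groups $(h,1)$ and $(h,2)$ of $N$ sites each, and join these groups completely with weight $\kappa/N$. For each edge $hh'$ and $l=1,2$, join $(h,l)$ completely to $(h',l)$ with weight $\eta/N$. The constants $\eta$ and $N$ are chosen below, independently of $H$. The degrees are at most $4N$, and $J\le\kappa+3\eta$.

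Let $y_h\in S^2$ be the pair of group averages at $h$. Then $\sum_{i<j}\theta_{ij}x_ix_j=NW(y)$, where

$$W(y)=\kappa\sum_hy_{h1}y_{h2}+\eta\sum_{hh'}\langle y_h,y_{h'}\rangle .$$

Put

$$\Phi(y)=W(y)+\sum_{h,l}\Lambda(y_{hl})=\sum_h\varphi(y_h)+\eta\sum_{hh'}\langle y_h,y_{h'}\rangle .$$

Let $\sigma_h$ be the nearer of the two minimisers to $y_h$, with ties broken by a fixed rule. The $\sigma_h$ define a cut of $H$, which is found by comparing $y_{h1}$ with $y_{h2}$. Its size $\operatorname{cut}(y)$ satisfies

$$\sum_{hh'}\langle\sigma_h,\sigma_{h'}\rangle=QM-\Gamma\operatorname{cut}(y).$$

If $y^*$ assigns the two minimisers according to a maximum cut, then

$$\Phi^*:=\Phi(y^*)=m\varphi_0+\eta\{QM-\Gamma\operatorname{maxcut}(H)\}.$$

Choose $r>0$ so small that $\langle y_h,y_{h'}\rangle\ge\langle\sigma_h,\sigma_{h'}\rangle-\xi\Gamma$ whenever $|y_h-\sigma_h|\le r$ and $|y_{h'}-\sigma_{h'}|\le r$. On all other edges use $\langle y_h,y_{h'}\rangle\ge0\ge\langle\sigma_h,\sigma_{h'}\rangle-Q$.

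Now choose a rational $\eta>0$ so small that $\kappa+3\eta\le J'$, and that $\varphi\ge\varphi_0+3\eta Q$ at distance more than $r$ from both minimisers. A vertex with $|y_h-\sigma_h|>r$ then compensates for the loss on its at most three edges. So for all $y$,

$$\Phi(y)\ge m\varphi_0+\eta\{QM-\Gamma\operatorname{cut}(y)-\xi\Gamma M\}.$$

Call $y$ *bad* if $\operatorname{cut}(y)<\operatorname{maxcut}(H)-2\xi M$. With $\gamma=\eta\xi\Gamma$, every bad $y$ satisfies $\Phi(y)\ge\Phi^*+\gamma M$.

*Bad averages are unlikely.* Under the product law $\nu^{\otimes k}$, Chernoff's inequality bounds the probability of a given vector of averages $y$ by $\exp\{-N\sum_{h,l}\Lambda(y_{hl})\}$. Moreover, the sum of $e^{-\Lambda}$ over $S\cap N^{-1}\mathbf Z$ is at most $C_1N$, with $C_1$ depending only on $\nu$. Since $W\ge0$, the unnormalised mass of the bad set is at most

$$\sum_{y\text{ bad}}e^{-N\Phi(y)}\le e^{-(N-1)(\Phi^*+\gamma M)}(C_1N)^{2m}.$$

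To bound the normalising constant $Z=E_{\nu^{\otimes k}}e^{-NW}$ from below, let $\omega=\gamma/12$. There is a radius, independent of $H$, such that $W(y)\le W(y^*)+\omega m$ when each $y_{hl}$ is within that radius of $y^*_{hl}\in\{p,q\}$. By Cramér's theorem, for large $N$ each of these $2m$ independent events has probability at least $\exp\{-N(\Lambda(y^*_{hl})+\omega)\}$. Thus

$$Z\ge e^{-N(\Phi^*+3\omega m)}\ge e^{-N(\Phi^*+\gamma M/2)},$$

and

$$\pi(\text{bad})\le e^{\Phi^*+\gamma M-N\gamma M/2}(C_1N)^{2m}.$$

As $\Phi^*=O(M)$ and $m\le2M$, a sufficiently large constant $N$ makes this at most $1/4$ for every $H$.

A sampler as in the statement would therefore find, with probability at least $1/2$, a cut within $2\xi M$ of the maximum. The size of a cut can be checked, so the NP-hard problem above would be solved with one-sided error. ∎

### 3.3 Comments and examples (common one-site law)

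(i) For Poisson and negative binomial sites, the usual one-step contraction argument for the Gibbs sampler in the $\ell^1$ metric requires $\sum_i\{\mu(0)-\mu(\theta_{ij})\}<1$ for all $j$. For weak bonds this becomes $J\operatorname{Var}(\nu)<1$. In the Poisson case $J_c$ exceeds this bound by the factor $e$. In the negative binomial case the factor is asymptotic to $2/(1-z)$ as $z\to1$.

| $z$ | $\alpha/\operatorname{Var}(\nu)$ | bound on $\alpha J$ in (5) | $\alpha J_c$ |
|---|---|---|---|
| 0.5 | 0.5 | 1.39 | 2.54 |
| 0.9 | 0.0111 | 0.211 | 0.252 |
| 0.99 | 0.000101 | 0.0201 | 0.0211 |

(ii) In the negative binomial case $\log(1/z)=-w-\log(1-w)=w^2/2+O(w^3)$. Hence $\alpha J_c/\log(1/z)\to2$ as $z\to1$. By Theorem 3, the constant 2 in (5) cannot be increased in Corollary 1 unless NP = RP, even if all sites have the same prescribed shape.

(iii) The exact threshold also gives a criterion for unequal negative binomial sites. Suppose that $z_i\le z<1$, and let $w$ and $v$ correspond to $z$. The clock (7) does not depend on the shape, and here $a>0$. So the clocks $v_i(u)=v(u+\log(z/z_i))$ are admissible with $s_i=1$, and $K_i(\theta)\le\alpha_i\theta(1-w)/w^2$. Theorem 1 then applies with $\rho>0$ whenever $\max_j\sum_i\alpha_i\theta_{ij}<w^2/(1-w)$.

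(iv) The value $J_c$ is where the fixed point of $y\mapsto\mu(Jy)$ loses stability. Lemma 2 shows that, at this value, the map is enveloped by a fractional linear involution. That device is used to deduce global from local stability in one-dimensional population models (Cull (2007)). Lemma 1 makes a similar comparison available for a random system on an arbitrary graph.

(v) The threshold is sharp for the class of all models with a given bound on $J$. A particular graph may be tractable beyond it, and for strong bonds or small degrees the criteria cited in Section 1 can be better where they apply. Theorem 2 concerns the dynamics (2) with the clock (7). I do not know whether Møller's original algorithm, which uses Gibbs sweeps alone, reaches $J_c$ on every graph.

## References

[1] Anand, K., Göbel, A., Pappik, M. and Perkins, W. (2023). Perfect sampling for hard spheres from strong spatial mixing. arXiv:2305.02450.

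[2] Berman, P. and Karpinski, M. (1999). On some tighter inapproximability results. *Proceedings of ICALP*, 200–209.

[3] Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *Journal of the Royal Statistical Society* **B 36**, 192–225.

[4] Chen, X., Ju, Z., Miao, T., Yin, Y. and Zhang, X. (2026). Edge-tilting field dynamics: rapid mixing at the uniqueness threshold and optimal mixing for Swendsen-Wang dynamics. arXiv:2604.10525.

[5] Cull, P. (2007). Population models: stability in one dimension. *Bulletin of Mathematical Biology* **69**, 989–1017.

[6] Friedrich, T., Göbel, A., Katzmann, M., Krejca, M. and Pappik, M. (2022). Using random graphs to sample repulsive Gibbs point processes with arbitrary-range potentials. arXiv:2204.01793.

[7] Häggström, O. and Nelander, K. (1998). Exact sampling from anti-monotone systems. *Statistica Neerlandica* **52**, 360–380.

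[8] Huber, M. (2012). Spatial birth-death swap chains. *Bernoulli* **18**, 1031–1041.

[9] Kendall, W.S. (1998). Perfect simulation for the area-interaction point process. *Probability Towards 2000*, 218–234. New York: Springer.

[10] Kendall, W.S. and Møller, J. (2000). Perfect simulation using dominating processes on ordered spaces, with application to locally stable point processes. *Advances in Applied Probability* **32**, 844–865.

[11] Li, L., Lu, P. and Yin, Y. (2013). Correlation decay up to uniqueness in spin systems. *Proceedings of SODA*, 67–84.

[12] Michelen, M. and Perkins, W. (2023). Analyticity for classical gasses via recursion. *Communications in Mathematical Physics* **399**, 367–388.

[13] Møller, J. (1999). Perfect simulation of conditionally specified models. *Journal of the Royal Statistical Society* **B 61**, 251–264.

[14] Propp, J.G. and Wilson, D.B. (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures and Algorithms* **9**, 223–252.

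[15] Scharfetter, D.L. and Gummel, H.K. (1969). Large-signal analysis of a silicon Read diode oscillator. *IEEE Transactions on Electron Devices* **16**, 64–77.

[16] Sly, A. (2010). Computational transition at the uniqueness threshold. *Proceedings of FOCS*, 287–296.

[17] Sly, A. and Sun, N. (2014). Counting in two-spin models on $d$-regular graphs. *Annals of Probability* **42**, 2383–2416.

[18] Weitz, D. (2006). Counting independent sets up to the tree threshold. *Proceedings of STOC*, 140–149.

[19] Wilson, D.B. (2000). How to couple from the past using a read-once source of randomness. *Random Structures and Algorithms* **16**, 85–113.

[20] Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd edn. New York: Springer. (Section 2.2, for Cramér's theorem.)

[21] *Perfect marginal sampling throughout strict tree uniqueness* (2026). arXiv:2612.19537.

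[22] *Exact local sampling from coupling independence* (2026). arXiv:2612.31093.
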